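\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{^{\mathrm{hom}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[Uniqueness and weighted Sobolev regularity]{Ergodic problems with measurable ingredients: in an open convex class of diffusions, uniqueness is equivalent to weighted Sobolev regularity}
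\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cK$ be an open convex cone of positive definite $m\times m$ matrices, $m\ge2$. Consider all diffusion operators in $\R^m$ whose matrix is measurable and stays in a compact subset of $\cK$, and whose drift is measurable, confining and of polynomial growth. We prove that the stationary Fokker--Planck--Kolmogorov equation has a unique probability solution throughout this class if and only if a Calder\'on--Zygmund estimate, weighted by the invariant density, holds in the class. Uniqueness then forces weighted Sobolev solvability of the linear ergodic equation, and a Lipschitz estimate in total variation that contains no derivative of the coefficients. In such a class, every equilibrium of an ergodic mean-field game with control-affine dynamics and convex cost solves the PDE system in a weighted Sobolev sense. For the cones defined by a bound on $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$, the threshold for all these properties lies between $m^{-1/2}$ and $8(m-1)^{-1/2}$.
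\end{abstract}

\maketitle

\section{Introduction}

The ergodic mean-field game (MFG) system in $\R^m$ asks for a constant $c$, a function $u$, a probability measure $\mu$ and a feedback $\alpha(\cdot)$ such that
\begin{equation}\label{mfg}
\min_{\alpha\in A}\{-L_\alpha u(x)+f(x,\alpha,\mu)\}=c,\qquad L^*_{\alpha(\cdot)}\mu=0,
\end{equation}
where $\alpha(x)$ attains the minimum and $L_\alpha\varphi=a(x,\alpha):D^2\varphi+b(x,\alpha)\cdot\nabla\varphi$. If the control acts on the diffusion, the coefficient $x\mapsto a(x,\alpha(x))$ is in general only measurable, however smooth the data are. What one knows about it is the set of matrices in which it takes its values.

The duality approach of Kouhkouh \cite{K} rests on three properties. Each feedback should have a single invariant measure. This measure should depend continuously on the feedback in total variation. Finally, the linear ergodic equation should have a solution with integrable second derivatives. We show that, for open convex classes of matrices, the first property implies the other two, with estimates, provided that second derivatives are integrated against the invariant measure.

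We write $M:N=\tr(MN)$ and $|M|^2=M:M$ for symmetric matrices, $\langle f,\mu\rangle=\int f\,d\mu$, and
\[
L\varphi=L_{a,b}\varphi=a(x):D^2\varphi+b(x)\cdot\nabla\varphi .
\]
A \emph{probability solution} for $(a,b)$ is a probability measure that solves the Fokker--Planck--Kolmogorov (FPK) equation $L^*\mu=0$, meaning that $\langle L\varphi,\mu\rangle=0$ for all $\varphi\in C_0^\infty(\R^m)$.

Informally, the \textbf{main result} (Theorem \ref{main}) is as follows.

\emph{Let $\cK$ be an open convex cone of positive definite matrices. The following are equivalent, each being required of all coefficients that satisfy (A1) and (A2) below:}
\begin{itemize}
\item \emph{there is exactly one probability solution $\mu$;}
\item \emph{for every probability solution $\mu$ and every $f$ of polynomial growth, the equation $Lu=f-\langle f,\mu\rangle$ has a solution with $D^2u\in L^s(\mu)$ for some $s>1$, with uniform bounds;}
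\item \emph{for some $P<\infty$, probability solutions $\mu,\mu'$ for $(a,b)$, $(a',b')$ satisfy}
\begin{equation}\label{tvintro}
\|\mu-\mu'\|_{TV}\le C\big(\|a-a'\|_{L^P(\mu)}+\|b-b'\|_{L^2(\mu)}\big).
\end{equation}
\end{itemize}
\emph{They are also equivalent to a weighted Calder\'on--Zygmund inequality for smooth periodic coefficients.}

Corollary \ref{cormfg} applies this to \eqref{mfg}. Theorem \ref{threshold} determines, up to an absolute factor, the eigenvalue contrast at which these properties are lost.

\subsection{Assumptions}\label{ass}

Throughout, $m\ge2$ and $\cK$ is a nonempty convex cone of positive definite matrices that is open in the space of symmetric $m\times m$ matrices. A pair $(a,b)$ of Borel maps is \emph{admissible} if the following hold.
\begin{description}
\item[A1] $a$ takes its values in a compact convex set $K\subset\cK$.
\item[A2] $b(x)\cdot x\le\gamma_1-\gamma_2|x|^\chi$ and $|b(x)|\le\gamma_3(1+|x|)^\theta$, where $\gamma_1,\gamma_2,\gamma_3,\chi>0$ and $\theta\ge0$.
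\end{description}
The conditions in (A2) are those of \cite{K}. Costs will be bounded by a multiple of $(1+|x|)^d$ with $d\ge0$. A constant is \emph{structural} if it depends only on $\cK,K,\gamma_i,\chi,\theta,d$.

\subsection{Related results}

The passage from second derivative estimates to uniqueness goes back to Stroock and Varadhan \cite{SV}. For measurable matrices, such estimates are classical in the plane and under the condition of Cordes \cite{Co}; see \cite{Sp1,Sp2} for the stationary FPK equation. Nadirashvili \cite{Na} showed that uniqueness for the martingale and Dirichlet problems can fail when $m\ge3$; see also Safonov \cite{Sa}. Ellipticity alone gives only a small power of integrability for the Hessian \cite{Li}, and Le, Sun and Tran \cite{LST} have constructed solutions of unbounded variation. Adjoint solutions have been used as weights by Bauman \cite{Ba} and, for second derivative estimates with VMO coefficients, by Escauriaza \cite{Es}. We are not aware of an earlier theorem that derives a second derivative estimate from uniqueness.

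Estimates such as \eqref{tvintro} are known for Sobolev coefficients \cite{BRS}. The version used in \cite{K} contains the additional term $\|\nabla a-\nabla a'\|_{L^2(\mu)}$, which is not defined for measurable feedbacks. For ergodic MFGs in $\R^m$ with uncontrolled diffusion, see \cite{ABC}.

Several ideas are borrowed. Producing non-uniqueness by repeated homogenization is the idea of \cite{Na,Sa}. We obtain strong convergence of the iteration as in \cite{MS}. We mollify FPK equations as in \cite{Fi} and use a commutator argument in the manner of \cite{DL}. There are two main new steps. The first shows that any unbounded sensitivity of the homogenized matrix can be turned into non-uniqueness. The second shows that a bound on periodic correctors controls all solutions.

\textbf{Section \ref{survey}} lists the results that we quote. \textbf{Section \ref{prelim}} contains estimates valid in every class, and the mechanism of non-uniqueness. \textbf{Section \ref{secmain}} contains the main theorem, its application to \eqref{mfg}, and examples.

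\section{Survey of known results}\label{survey}

\subsection{Diffusion operators}

A \emph{cell coefficient} is a smooth map $a:\R^m\to K$ that is $T\Z^m$-periodic for some $T>0$. We write $\mean$ for the Lebesgue average over a period. There is a unique periodic $\rho_a>0$ with $L_{a,0}^*\rho_a=0$ and $\mean\rho_a=1$. It is smooth and depends smoothly on parameters. For smooth periodic $g$, the equation $a:D^2v=g$ has a periodic solution exactly when $\mean(g\rho_a)=0$. Set
\[
a\hm=\mean(\rho_aa)\in K .
\]
For each symmetric $p$ there is then a function $w_p=\frac12px\cdot x+\text{periodic}$, with $w_p(0)=0$, such that $a:D^2w_p=a\hm:p$. We call $w_p$ a \emph{corrector} if $a\hm:p=0$.

\begin{theorem}\label{known}
The following hold, with constants that do not depend on any regularity of the coefficients.
\begin{enumerate}[label=\textbf{S.\arabic*},ref=S.\arabic*]
\item\label{S1} \cite[Chapters 2 and 4]{BKRS} For an admissible pair, each moment of a probability solution has a structural bound. If $a$ is smooth, there is exactly one probability solution.
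\item\label{S2} \cite[Chapter 9]{GT} For uniformly elliptic $a$ and bounded $b$, strong solutions satisfy the Aleksandrov--Bakelman--Pucci (ABP) estimate, the weak Harnack and Harnack inequalities, and the interior and boundary H\"older estimates in balls. In particular, for some $\gamma<1$ depending on the ellipticity and on $r\sup|b|$,
\begin{equation}\label{osc}
\osc_{B_r}v\le\gamma\osc_{B_{2r}}v+Cr\|Lv\|_{L^m(B_{2r})}.
\end{equation}
\item\label{S3} \cite[Proposition 3.1]{ASS} Let $a$ be a cell coefficient and let $v$ be a continuous viscosity solution of $a:D^2v\le0$ in $B_2$, with $|v|\le1$. The points of $B_1$ at which $v$ is not touched from below by a paraboloid with Hessian $-tI$ have measure at most $Ct^{-\epsilon}$, for some $\epsilon>0$.
\item\label{S4} \cite{FS} For a cell coefficient, $\mu=\rho_a\,dx$ is doubling and $\rho_a$ satisfies the reverse H\"older inequality with exponent $m/(m-1)$ on every ball. Hence there is $k>0$ such that, for every measurable subset $E$ of a ball $B$,
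\[
C^{-1}(|E|/|B|)^{k}\le\mu(E)/\mu(B)\le C(|E|/|B|)^{1/m}.
\]
\end{enumerate}
\end{theorem}

For a fixed period, \eqref{osc} on a ball that contains a cell gives
\begin{equation}\label{torus}
\osc v\le C\|a:D^2v\|_{L^m(\mathrm{cell})}\qquad\text{for periodic }v.
\end{equation}

\subsection{Two real-variable lemmas}

Let $\mu$ be a doubling measure on $\R^m$. Write $[g]_B=\mu(B)^{-1}\int_Bg\,d\mu$ and $\mathsf Mg(x)=\sup_{B\ni x}[|g|]_B$, where $B$ ranges over balls.

\begin{theorem}\label{real}
The constants in the conclusions below depend only on the doubling constant and on the constants and exponents in the hypotheses.
\begin{enumerate}[label=(\roman*)]
\item (Gehring's lemma, \cite[Theorem 3.3]{ZG}.) Let $p>1$ and $0\le g\in L^p(B_0;\mu)$. Suppose that $[g^p]_B^{1/p}\le C_0[g]_{4B}$ whenever $4B\subset B_0$. Then there is $p_1>p$ such that $[g^{p_1}]_B^{1/p_1}\le C[g^p]_{4B}^{1/p}$ for the same balls.
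\item (\cite[Theorem 3.1 and Section 5]{AM}, after \cite{CP}.) Let $1<p<p_1$, $0\le F\in L^1(\mu)\cap L^p(\mu)$ and $G\ge0$. Suppose that on every ball $B$ one has $F\le G_B+H_B$, where $G_B,H_B\ge0$ and
\[
[G_B]_B\le\inf_BG,\qquad [H_B^{p_1}]_B^{1/p_1}\le C_0\big(\inf_B\mathsf MF+\inf_BG\big).
\]
Then $\|F\|_{L^p(\mu)}\le C\|G\|_{L^p(\mu)}$.
\end{enumerate}
\end{theorem}

\section{Preliminary results}\label{prelim}

\subsection{A comparison property}

In this subsection $a$ and $b$ are smooth near $\overline B_4$, with $a\in K$ and $|b|\le\beta$. The function $\rho>0$ is smooth, solves $L^*\rho=0$ in $B_4$, and satisfies $\int_{B_2}\rho=1$. Testing with $\zeta^2v^2$, where $\zeta\in C^\infty_0(B_4)$ and $v\in C^2$, gives
\begin{equation}\label{energy}
\int\zeta^2|\nabla v|^2\rho\le C_\zeta\int_{\operatorname{supp}\zeta}(v^2+|vLv|)\rho .
\end{equation}
For $\psi=(9-|x|^2)_+$ one has
\[
L\psi^k=k\psi^{k-2}\big(4(k-1)ax\cdot x-2\psi(\tr a+b\cdot x)\big),
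\]
which is positive on $\{1\le|x|<3\}$ when $k$ is large. Testing with $\psi^k$ gives
\begin{equation}\label{doubling}
\int_{B_2}\rho\le C\int_{B_1}\rho .
\end{equation}
Let $\mathcal R=\{5/4\le|x|\le7/4\}$. Part (i) below is a form of the comparison principle of \cite{Ba}.

\begin{lemma}\label{compare}
Let $F\ge0$ be Lipschitz and supported in $B_1$.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta$ be small, and let $-Lv=F$ in $B_2$ with $v=0$ on $\partial B_2$. Then $\int F\rho$, $\inf_{B_{3/2}}v$ and $\sup_{\mathcal R}v$ are comparable. In particular, two such densities are comparable in $B_1$ if their operators agree in $B_2$.
\item Let $p>1$ and $\beta\le\beta(p,K)$. If $(a,b',\rho')$ satisfies the same assumptions with the same $a$, then $\int F\rho'\le C(\int F^p\rho)^{1/p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $F\not\equiv0$.

(i) The infimum $\kappa$ of $v$ on $B_{3/2}$ is attained on the boundary sphere, so $\kappa\le\sup_{\mathcal R}v\le C\kappa$ by Harnack's inequality. Let $\zeta\in C_0^\infty(B_{8/5})$ equal $1$ on $B_{7/5}$. By \eqref{energy} in $\mathcal R$,
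\[
\int F\rho=\int(2a\nabla\zeta\cdot\nabla v+vL\zeta)\rho\le C\kappa .
\]
For the converse, note that $L|x|^2\ge c>0$ when $\beta$ is small. Let $\Theta$ be smooth and convex, zero on $(-\infty,\kappa/20]$, with $\Theta'=1$ on $[\kappa/5,\infty)$. The function $\Theta(v+\kappa(|x|^2-4)/5)$ has compact support in $B_2$. Testing with it gives $\frac{c\kappa}5\int_{B_{3/2}}\rho\le\int F\rho$, and \eqref{doubling} concludes.

(ii) Let $-Lv=F^p$ as in (i), and put $\kappa=\int F^p\rho$ and $\Psi=(v+\kappa)^{1/p}$. Then $\Psi\le C\kappa^{1/p}$ on $\mathcal R$, and
\[
L\Psi=-\tfrac1p\Psi^{1-p}F^p-(p-1)\Psi^{-1}a\nabla\Psi\cdot\nabla\Psi .
\]
Let $L'=L_{a,b'}$ and let $\omega\in C^\infty_0(B_{7/4})$ equal $1-\tau|x|^2$ on $B_{5/4}$. The last term above absorbs the terms that are linear in $\nabla\Psi$, so
\[
L'(\omega^2\Psi)\le-\tfrac1p\omega^2\Psi^{1-p}F^p+\Psi\big(L'\omega^2+C|\nabla\omega|^2+C\beta^2\omega^2\big).
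\]
On $B_{5/4}$ the bracket is at most $-c\tau+C(\tau^2+\beta^2)$. This is negative if we fix first $\tau$ and then $\beta$ small. Integration against $\rho'$ gives
\[
\int_{B_{5/4}}(\Psi^{1-p}F^p+\Psi)\rho'\le C\kappa^{1/p}.
\]
The expression in parentheses is at least $F$.
\end{proof}

Now let $\mu$ be a probability solution for an arbitrary admissible pair. The proof of \eqref{doubling} applies to $\mu$ in every ball, so $\mu$ has full support. For a standard even mollifier $\eta_\eps$, $\eps\le1$, set
\begin{equation}\label{moll}
\rho_\eps=\mu*\eta_\eps>0,\qquad a_\eps=\frac{(a\mu)*\eta_\eps}{\rho_\eps}\in K,\qquad b_\eps=\frac{(b\mu)*\eta_\eps}{\rho_\eps}.
\end{equation}
These functions are smooth, and $L^*_{a_\eps,b_\eps}\rho_\eps=0$. Lemma \ref{compare}(i) on small balls and the ABP estimate bound $\rho_\eps$ in $L^{m/(m-1)}_{\rm loc}$. Hence $\mu$ has a density. By \ref{S1}, the densities that correspond to given structural constants form a relatively weakly compact subset of $L^1(\R^m)$. Mollifying $a$ and passing to the weak limit shows that every admissible pair has at least one probability solution.

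\subsection{Small powers of the Hessian}

\begin{lemma}\label{small}
There is $\sigma=\sigma(K)\in(0,1)$ such that the following hold for every cell coefficient $a$ and every ball $B$ of radius $r$. Averages refer to $\mu=\rho_a\,dx$.
\begin{enumerate}[label=(\roman*)]
\item For smooth $g$ there is $v\in C^2(2B)$ with $a:D^2v=g$ in $B$ and $[|D^2v|^\sigma]_B\le C[|g|]_{4B}^\sigma$.
\item If $h$ is bounded and $a:D^2h=0$ in $2B$, then
\[
E(B):=\inf_{l\ \mathrm{affine}}\|h-l\|_{L^\infty(B)}\le Cr^2[|D^2h|^\sigma]_{2B}^{1/\sigma}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rescale so that $B=B_{1/2}$, and let $\zeta\in C_0^\infty(B_1)$ be a cutoff equal to $1$ on $B$. It suffices to treat the potentials $v$ of Lemma \ref{compare}(i) with $F=\zeta g^\pm$. They satisfy $\kappa:=\inf_{B_{3/2}}v\le C[|g|]_{B_2}$.

Let $t\ge1$. Apply the weak Harnack inequality to $v$, and \ref{S3} to $\min(v/(\kappa\sqrt t),1)$. Outside a subset of $B_1$ of measure $Ct^{-\epsilon'}$, where $\epsilon'>0$, we get $v<\kappa\sqrt t$ and $D^2v\ge-t\kappa I$. At these points $|D^2v|\le Ct\kappa$, because $a:D^2v\le0$. By \ref{S4}, any $\sigma<\min(1,\epsilon'/m)$ will do.

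(ii) We first claim that, for every $\tau>0$,
\begin{equation}\label{interp}
E(B_{r/2})\le\tau E(B_r)+C_\tau r^2[|D^2h|^\sigma]_{B_r}^{1/\sigma}.
\end{equation}
Otherwise, by scaling and \ref{S4}, there are solutions of $a_n:D^2h_n=0$ in $B_1$ with $|h_n|\le1$ and $E(B_{1/2})\ge\tau$, such that $D^2h_n\to0$ in Lebesgue measure. A subsequence converges locally uniformly to some $h$.

Fix a positive definite matrix $M$. Put $\tilde a_n=M$ where $|D^2h_n|\le\tau_n$ and $\tilde a_n=a_n$ elsewhere. If $\tau_n\to0$ slowly, then $\tilde a_n\to M$ in $L^m$ and $\tilde a_n:D^2h_n\to0$ uniformly. For $k\in C^2(\overline B_{3/4})$ with $M:D^2k=0$, the ABP estimate applied to $h_n-k$ gives
\[
\sup_{B_{3/4}}|h-k|\le\sup_{\partial B_{3/4}}|h-k|.
\]
Hence $M:D^2h=0$ in $B_{3/4}$. Since $M$ is arbitrary, $h$ is affine there. This contradiction proves \eqref{interp}.

Now let $B=B_1$ and $J=[|D^2h|^\sigma]_{B_2}^{1/\sigma}$. By doubling, for balls inside $B_2$ the last term of \eqref{interp} is at most $C_\tau r^{-j}J$, with $j=j(K)\ge0$. Let
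\[
Q=\sup\{r^jE(B_r(x)):B_{2r}(x)\subset B_2\}<\infty .
\]
Comparing affine functions along chains of overlapping balls gives $E(B_r(x))\le C\sup_{y\in B_r(x)}E(B_{r/4}(y))$. Together with \eqref{interp} on $B_{r/2}(y)$, this yields $Q\le C\tau Q+C_\tau J$. For small $\tau$ we obtain $E(B_1)\le Q\le CJ$.
\end{proof}

\subsection{The ergodic equation with a smooth matrix}

\begin{lemma}\label{poisson}
Let $(a,b)$ be admissible with $a$ smooth, and let $f\in C_0^\infty$ satisfy $|f|\le(1+|x|)^d$. Then $Lu=f-c$ has a solution $u\in W^{2,m}_{\rm loc}$ with $|c|\le C$ and $|u|\le C(1+|x|)^{d+2}$, where $C$ is structural.
\end{lemma}

\begin{proof}
By (A2), the function $W=(1+|x|^2)^{1+d/2}$ satisfies $LW\le C_0\mathbf 1_{B_{R_0}}-(1+|x|)^d$ for structural $C_0,R_0$. For $\lambda\in(0,1)$, the Dirichlet problems on large balls give a bounded solution of $\lambda v-Lv=f$ with $|v|\le W+C_0/\lambda$. So $\tilde v=v-v(0)$ satisfies $|(\lambda-L)\tilde v|\le C_1(1+|x|)^d$. The maximum principle outside $B_{R_0}$ gives
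\[
\inf_{B_{R_0}}\tilde v-C_1W\le\tilde v\le\sup_{B_{R_0}}\tilde v+C_1W .
\]
Hence $\osc_{B_{2R_0}}\tilde v\le\osc_{B_{R_0}}\tilde v+C$. Since $|L\tilde v|\le C$ on $B_{2R_0}$, \eqref{osc} gives $\osc_{B_{R_0}}\tilde v\le C$. By the interior $W^{2,p}$ estimates we may let $\lambda\to0$ along a sequence, and take $u=-\lim\tilde v$ and $c=\lim\lambda v(0)$.
\end{proof}

\subsection{Homogenized pairs}\label{pairs}

Fix a convex set $\Sigma$ that is relatively open in $\{\tr=1\}$ and has compact closure in $\cK$. Let $\cK_\Sigma$ be the open cone that it generates, and let $\delta(M)=\dist(M,\partial\Sigma)$. For $0<\eps\le1$ put
\[
G_\eps=\{(M_1,M_2)\in\Sigma\times\Sigma:\ |M_1-M_2|<\eps\,\delta(M_1)\}.
\]
This set is convex, because $\delta$ is concave on $\Sigma$. Let $G_\eps^\#$ consist of the pairs $(t_1M_1,t_2M_2)$, where $t_1,t_2>0$ and $(M_1,M_2)$ is a limit of pairs $(a_1\hm,a_2\hm)$ with $(a_1,a_2)$ smooth, $\Z^m$-periodic and $G_\eps$-valued.

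We use two settings: the torus $\R^m/\Z^m$ with $b=0$, and $\R^m$ with $b(x)=-x$. In either setting, a smooth $G_\eps$-valued pair $(a_1,a_2)$ has unique invariant probability densities $\rho_1,\rho_2$. We call $(\rho_1a_1,\rho_2a_2)$ its \emph{flux}. Let $\cM_\eps$ be the weak closure in $L^1$ of the set of these fluxes. It is weakly compact and metrizable. Each component $Y$ of an element of $\cM_\eps$ lies a.e.\ in $\overline{\cK_\Sigma}$ and satisfies
\begin{equation}\label{flux}
\int\tr Y=1,\qquad\int\big(Y:D^2\varphi+(\tr Y)\,b\cdot\nabla\varphi\big)=0
\end{equation}
for all test functions $\varphi$.

\begin{lemma}\label{attain}
In either setting, let $(a_1,a_2)$ be measurable and $G^\#_\eps$-valued, with $\tr a_i=1$. Then there is $(Y_1,Y_2)\in\cM_\eps$ with $Y_i=(\tr Y_i)a_i$.
\end{lemma}

\begin{proof}
Suppose that a sequence of coefficients equals $a(kx)$ on an open set $U$, where $a$ is a cell coefficient, and let $\rho_k$ be the invariant densities. Let $v_p$ be the periodic part of $w_p$. Testing with $k^{-2}\varphi(x)v_p(kx)$, where $\varphi\in C_0^\infty(U)$, gives
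\[
\int\varphi\,\rho_k\,(a\hm-a(kx)):p=O(1/k).
\]
Every weak limit $Y$ of the fluxes therefore equals $(\tr Y)a\hm$ in $U$.

Approximate $(a_1,a_2)$, locally in measure, by pairs that are equal to a constant homogenized pair on each of finitely many disjoint cubes. Insert the corresponding periodic pairs at frequency $k$. Using cutoffs and the convexity of $G_\eps$, join them to a fixed element of $G_\eps$ near the faces of the cubes and outside the cubes. Then let $k\to\infty$.

In this way we obtain elements of $\cM_\eps$ with $Y_i^n=(\tr Y_i^n)a_i^n$, where the $a_i^n$ are uniformly bounded and converge to $a_i$ locally in measure. By uniform integrability and tightness, $Y_i^n-(\tr Y_i^n)a_i\to0$ in $L^1$. Any weak limit has the required property.
\end{proof}

For $\xi\in\Z^m\setminus\{0\}$ write $\ell_\xi(M)=M\xi\cdot\xi$.

\begin{lemma}\label{lam}
Let $(M_1,M_2)$ and $(M_1',M_2')$ belong to $G_\eps^\#$. If $\ell(M_2)/\ell(M_1)=\ell(M_2')/\ell(M_1')$ for some $\ell=\ell_\xi$, then $(M_1+M_1',M_2+M_2')\in G^\#_\eps$.
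\end{lemma}

\begin{proof}
The number $\tau=\ell(M_i)/\ell(M_i+M_i')$ does not depend on $i$. On the torus, let $a_i=M_i/\tr M_i$ where $\xi\cdot x\in(0,\tau)$ modulo $1$, and let $a_i=M_i'/\tr M_i'$ elsewhere. Take $(Y_1,Y_2)$ from Lemma \ref{attain}. Testing \eqref{flux} with functions of $\xi\cdot x$ shows that the conditional mean of $\ell(Y_i)$, given $\xi\cdot x$, is a constant $c_i>0$. Hence
\[
\mean Y_i=c_i\Big(\frac{\tau M_i}{\ell(M_i)}+\frac{(1-\tau)M_i'}{\ell(M_i')}\Big),
\]
which is a positive multiple of $M_i+M_i'$. By the definition of $\cM_\eps$, the pair $(\mean Y_1,\mean Y_2)$ is a limit of homogenized pairs.
\end{proof}

Applying the lemma to $(\ell(X)M,X)$ and $(\ell(X')M,X')$ shows that each fibre $\{X:(M,X)\in G_\eps^\#\}$ is a convex cone.

For $M\in\cK_\Sigma$, let $\cT(M)$ be the set of $N$ for which there are $N_\eps\to N$ with $(M,M+\eps N_\eps)\in G_\eps^\#$ for all small $\eps$. It has the following properties.
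\begin{description}
\item[T1] $\cT(M)$ is a convex neighbourhood of $0$. Moreover $\cT(M)+\R M=\cT(M)$, and $\cT(tM)=t\cT(M)$ for $t>0$.
\item[T2] If $N\in\cT(M)$, $N'\in\cT(M')$ and $\ell_\xi(N)/\ell_\xi(M)=\ell_\xi(N')/\ell_\xi(M')$, then $N+N'\in\cT(M+M')$.
\end{description}
For (T1), use constant pairs and the fact that the fibres are convex cones. For (T2), multiply $M'+\eps N'_\eps$ by a factor $1+o(\eps)$ so that Lemma \ref{lam} applies.

\subsection{An amplification property}

\begin{proposition}\label{amplify}
Let $K_0\subset\Sigma$ be compact. Suppose that for every $R$ there are $M\in K_0$ and $N$ with $\pm N\in\cT(M)$ and $\dist(N,\R M)\ge R$. Then there is a Borel map $a:\R^m\to\overline\Sigma$ such that $(a,-x)$ has two distinct probability solutions.
\end{proposition}

\begin{proof}
The constants $c,C_1$ below depend only on $K_0$ and $\Sigma$.

\emph{Step 1. (From one direction to all directions.)}
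The functionals $\ell_\xi$ with $\xi=e_i$ or $\xi=e_i+e_j$ span the dual of the symmetric matrices. So two of the corresponding ratios $\ell_\xi(N)/\ell_\xi(M)$, say $r$ and $r'$, differ by at least $cR$. Let $B\in\cK_\Sigma$. By (T1) and (T2), both $\pm(N+rB)$ and $\pm(N+r'B)$ lie in $\cT(M+B)$. By convexity, $tB\in\cT(M+B)$ for $|t|\le cR$.

Fix $r_0>0$ such that the closed $r_0$-neighbourhood of $K_0$ lies in $\cK_\Sigma$. Take $B=M+D$ with $|D|=r_0$. Since $B-\frac12(M+B)=\frac12D$, we get $tD\in\cT(2M+D)$ for $|t|\le cR$. Now apply (T2) with $\ell=\ell_{e_1}$, with $M'=M-D$, and with the multiple of $M'$ that has the right ratio. After subtracting a multiple of $M$ we find
\[
\frac{2\ell(M)}{\ell(2M+D)}\,tD\in\cT(3M).
\]
The fraction is at least $2/3$. Thus $\cT(M)$ contains the ball of radius $cR$ about $0$.

Choose finitely many points of this ball whose convex hull contains the ball of half the radius. Since the fibres are convex, there is $\eps_0\in(0,\frac12]$ such that, with a smaller $c$,
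\begin{equation}\label{ball}
(M,M+X)\in G_\eps^\#\qquad\text{whenever }\eps\le\eps_0\text{ and }|X|\le cR\eps .
\end{equation}

\emph{Step 2. (For large $R$, one has $G_{2\eps}\subset G_\eps^\#$ for all $\eps\le\eps_0$.)}
Let $(M_1,M_2)\in G_{2\eps}$ and $\tau=\delta(M_1)/(4\operatorname{diam}\Sigma)$. Then $B=(M_1-\tau M)/(1-\tau)$ lies in $\Sigma$. Put
\[
k=\ell(M_1)/\ell(M_2),\qquad X=(kM_2-M_1)/\tau .
\]
Then $\ell(X)=0$ and $|X|\le C_1\eps$, and
\[
(M_1,kM_2)=\tau(M,M+X)+(1-\tau)(B,B).
\]
Fix $R$ with $cR\ge C_1$. The claim follows from \eqref{ball} and Lemma \ref{lam}.

\emph{Step 3. (Iteration.)}
We work in $\R^m$ with $b=-x$. By Step 2, Lemma \ref{attain} and the uniqueness in \ref{S1}, the flux of any smooth $G_{2\eps}$-valued pair belongs to $\cM_\eps$ when $\eps\le\eps_0$.

Let $Z_0$ be the flux of a constant pair in $G_{\eps_0}$ with distinct entries. Its two densities are different Gaussians. Fix a small $\tau>0$. We choose inductively radii $r_n\downarrow0$ and fluxes $Z_n$ of smooth $G_{2^{-n}\eps_0}$-valued pairs $(a_1^n,a_2^n)$ such that
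\[
\|Z_n*\eta_{r_n}-Z_n\|_{L^1}\le2^{-n}\tau,\qquad
\|(Z_{n+1}-Z_n)*\eta_{r_j}\|_{L^1}\le2^{-n}\tau\quad(j\le n).
\]
This is possible because mollification turns weak convergence in $L^1$ into strong convergence. Any weak cluster point $Z=(Y_1,Y_2)$ satisfies $\|Z*\eta_{r_n}-Z_n\|_{L^1}\le3\cdot2^{-n}\tau$. Hence $Z_n\to Z$ strongly. The case $n=0$ shows that $\tr Y_1\ne\tr Y_2$ if $\tau$ is small.

Pass to a subsequence that converges a.e. Since $a_1^n-a_2^n\to0$ uniformly, the two coefficients have a common limit $a\in\overline\Sigma$ a.e.\ on $\{\tr Y_1+\tr Y_2>0\}$. Extend $a$ by a constant in $\Sigma$. Then $Y_i=(\tr Y_i)a$, and by \eqref{flux} both $\tr Y_1$ and $\tr Y_2$ are probability solutions for $(a,-x)$.
\end{proof}

\section{Main result: uniqueness and regularity}\label{secmain}

\subsection{The equivalence}

Let $\mu$ be a probability solution for an admissible pair, and let $s\in(1,2)$. Let $\cX^s(\mu)$ be the closure of $\{(\varphi,\nabla\varphi,D^2\varphi):\varphi\in C_0^\infty\}$ in $L^2(\mu)\times L^2(\mu)\times L^s(\mu)$. This is a reflexive space. We write its elements as $(u,\nabla u,D^2u)$; see Remark \ref{closable}. Every admissible operator is bounded from $\cX^s(\mu)$ to $L^1(\mu)$, and $\langle Lu,\mu\rangle=0$ if $L^*\mu=0$.

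\begin{theorem}\label{main}
Let $\cK$ be as in \S\ref{ass}. The following statements are equivalent, each being required for every compact convex $K\subset\cK$.
\begin{enumerate}[label=(\Roman*)]
\item Every admissible pair has exactly one probability solution.
\item There is $C$ such that $\mean(\rho_a|D^2w_p|)\le C|p|$ for every cell coefficient $a$ and every corrector $w_p$.
\item There is $q\in(1,2]$ such that, for every $t\in(1,q]$, every cell coefficient $a$ and every $\varphi\in C_0^\infty(\R^m)$,
\[
\int|D^2\varphi|^t\rho_a\,dx\le C_t\int|a:D^2\varphi|^t\rho_a\,dx .
\]
\item There is $s\in(1,2)$ with the following property. For every admissible pair, every probability solution $\mu$ and every Borel $f$ with $|f|\le(1+|x|)^d$, there is $u\in\cX^s(\mu)$ with
\[
Lu=f-\langle f,\mu\rangle,\qquad\|u\|_{\cX^s(\mu)}\le C .
\]
\item There is $P<\infty$ such that probability solutions $\mu,\mu'$ for admissible pairs $(a,b)$, $(a',b')$ with common structural constants satisfy
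\[
\int(1+|x|)^d\,d|\mu-\mu'|\le C\big(\|a-a'\|_{L^P(\mu)}+\|b-b'\|_{L^2(\mu)}\big).
\]
\end{enumerate}
The exponents $q,s,P$ and the constants in (II) and (III) depend only on $\cK$ and $K$, and on $t$ where indicated. The constants in (IV) and (V) are structural.
\end{theorem}

\begin{proof}
\emph{Step 1. ((I) implies (II).)}
Replacing $a$ by $a/\tr a$ preserves the correctors and changes $\rho_a$ by a factor bounded above and below. So if (II) fails, it fails for a compact convex $K_0\subset\cK\cap\{\tr=1\}$. Choose $\Sigma\supset K_0$ as in \S\ref{pairs}.

Let $a$ be a $K_0$-valued cell coefficient of period $1$, and let $w_p$ be a corrector with $|p|=1$. Since $a:D^2w_p=0$, the traceless part of $D^2w_p$ has norm comparable to $|D^2w_p|$. So there is a smooth, periodic, traceless field $D$ with $|D|<\min_{K_0}\delta$ and
\[
\mean(\rho_aD:D^2w_p)\ge c\mean(\rho_a|D^2w_p|).
\]
The pairs $(a,a\pm\eps D)$ are $G_\eps$-valued. Hence $\pm N\in\cT(a\hm)$, where $N$ is the derivative of $(a+tD)\hm$ at $t=0$. Testing the equation of $\rho_{a+tD}$ with the periodic part of $w_p$ gives
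\[
(a+tD)\hm:p=\mean\big(\rho_{a+tD}(a+tD):D^2w_p\big)=t\mean(\rho_{a+tD}D:D^2w_p).
\]
Since $a\hm:p=0$, it follows that
\[
\dist(N,\R a\hm)\ge N:p\ge c\mean(\rho_a|D^2w_p|).
\]
If the right-hand side is unbounded, Proposition \ref{amplify} contradicts (I).

\medskip
\emph{Step 2. (From correctors to all solutions.)}
Assume (II). Let $a$ be a cell coefficient, and take averages with respect to $\mu=\rho_a\,dx$. We prove that, for every ball $B$ of radius $r$,
\begin{equation}\label{H}
[|D^2h|]_B\le Cr^{-2}\|h\|_{L^\infty(2B)}\qquad\text{if }a:D^2h=0\text{ in }2B .
\end{equation}
Let $S$ be the best constant in \eqref{H} for this $a$ and for radii below an arbitrary fixed bound. It is finite by Schauder estimates. We shall show that, for every $\nu>0$ and every such ball,
\begin{equation}\label{absorb}
[|D^2h|]_B\le(C_\nu+\nu S)r^{-2}\|h\|_{L^\infty(3B)}\qquad\text{if }a:D^2h=0\text{ in }3B,
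\end{equation}
with $C_\nu$ independent of $a$. Covering $B$ by balls of radius $r/3$ then gives $S\le C(C_\nu+\nu S)$, and \eqref{H} follows. Rescale so that $B=B_1$ and $|h|\le1$ in $B_3$.

\emph{Step 2.1. (A new medium outside $B_2$.)}
Fix $M_0\in K$ and a small $\tau>0$. Let $\tilde a$ be a $K$-valued cell coefficient of period $10$ that equals $a$ in $B_2$ and equals $M_0$ in the connected open set
\[
\Omega=\R^m\setminus(\overline B_{2+\tau}+10\Z^m).
\]
Solve $\tilde a:D^2\tilde h=0$ in $B_{2+4\tau}$ with boundary values $h$. The interior and boundary H\"older estimates give $|h-\tilde h|\le C\tau^\gamma$ on $\partial B_2$, and hence in $B_2$, for some $\gamma>0$.

Let $\zeta\in C_0^\infty(B_{2+3\tau})$ equal $1$ on $B_{2+2\tau}$, and extend $\phi=\zeta\tilde h$ periodically. In the cell, $g=\tilde a:D^2\phi$ is supported in the annulus
\[
\Gamma=\{2+2\tau\le|x|\le2+3\tau\}\subset\Omega,
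\]
and $\|g\|_{C^1}\le C_\tau$.

\emph{Step 2.2. (A corrector with non-degenerate Hessian.)}
Let $w=w_p$ be a corrector of $\tilde a$ with $|p|=1$. By \eqref{torus}, its periodic part is bounded by $C$. We claim that for every $\eps>0$ there is $c_0=c_0(K,\tau,\eps)>0$ such that
\[
|\{x\in\Gamma:|D^2w|<2c_0\}|\le\eps^m .
\]
Indeed, these correctors solve $M_0:D^2w=0$ in $\Omega$, so they form a relatively compact family in $C^2_{\rm loc}(\Omega)$. Every limit has a nonzero quadratic part, so it is not affine. Its Hessian is analytic in $\Omega$, and therefore vanishes only on a null set. The claim follows by compactness.

Using a smooth cutoff in the variable $|D^2w|^2$, write $g=g_1+g_2$ with
\[
|D^2w|\ge c_0\ \text{ on }\operatorname{supp}g_1,\qquad\|g_1\|_{C^1}\le C_{\tau,\eps},\qquad\|g_2\|_{L^m(\mathrm{cell})}\le C_\tau\eps .
\]
By \ref{S4} and \eqref{torus}, the equation $\tilde a:D^2v_2=g_2$ has a solution $v_2=\frac t2|x|^2+\text{periodic}$ with $|t|+\|v_2\|_{L^\infty(B_4)}\le C_\tau\eps$. Put $v=\phi-v_2$. Then $\tilde a:D^2v=g_1$, and Schauder estimates in $\Omega$ give $|D^2v|\le C_{\tau,\eps}$ on $\Gamma$.

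\emph{Step 2.3. (A multiple of $v$ is a difference of two correctors.)}
For a small $\lambda>0$, depending only on $\cK,K,\tau,\eps$, set
\[
w'=w+\lambda v,\qquad a'=\tilde a-\lambda g_1\frac{D^2w'}{|D^2w'|^2}.
\]
We have $|D^2w'|\ge c_0/2$ on $\operatorname{supp}g_1$. So $a'$ is smooth and periodic, and it takes values in a fixed compact convex neighbourhood of $K$ in $\cK$. Moreover $a':D^2w'=0$. Thus $w'$ is a corrector of $a'$, and the matrix of its quadratic part has norm at most $2$.

The coefficients $a,\tilde a,a'$ agree in $B_2$. By Lemma \ref{compare}(i) and doubling, both $\rho_{\tilde a}$ and $\rho_{a'}$ are at least $c\rho_a/\mu(B_1)$ in $B_1$. Applying (II) to $w$ and to $w'$ gives $[|D^2v|]_{B_1}\le C/\lambda$.

Finally, $h-v=(h-\tilde h)+v_2$ solves the homogeneous equation for $a$ in $B_2$. Therefore
\[
[|D^2h|]_{B_1}\le C/\lambda+S(C\tau^\gamma+C_\tau\eps).
\]
Choosing first $\tau$ and then $\eps$ proves \eqref{absorb}.

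\medskip
\emph{Step 3. ((II) implies (III).)}
Let $h$ be a bounded solution of $a:D^2h=0$ in $32B$. We may subtract affine functions in \eqref{H}. With Lemma \ref{small}(ii), this gives
\[
[|D^2h|]_{B'}\le C[|D^2h|^\sigma]_{4B'}^{1/\sigma}\qquad\text{whenever }4B'\subset32B .
\]
Theorem \ref{real}(i), applied to $|D^2h|^\sigma$, provides $q_0>1$ such that
\begin{equation}\label{RH}
[|D^2h|^{q_0}]_B^{\sigma/q_0}\le C[|D^2h|^\sigma]_{16B}.
\end{equation}

Let $\varphi\in C_0^\infty$ and $g=a:D^2\varphi$. Put $F=|D^2\varphi|^\sigma$ and $G=C(\mathsf Mg)^\sigma$ with $C$ large. Given a ball $B$, take $v$ from Lemma \ref{small}(i) on $32B$, and let $h=\varphi-v$. Then $G_B=|D^2v|^\sigma$ and $H_B=|D^2h|^\sigma$ satisfy $F\le G_B+H_B$ and $H_B\le F+G_B$. By doubling and \eqref{RH}, the hypotheses of Theorem \ref{real}(ii) hold with $p_1=q_0/\sigma$. For $1<t<q_0$, we take $p=t/\sigma$ and obtain
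\[
\|D^2\varphi\|_{L^t(\mu)}\le C\|\mathsf Mg\|_{L^t(\mu)}\le C\|g\|_{L^t(\mu)} .
\]

\medskip
\emph{Step 4. ((III) implies (IV).)}

\emph{Step 4.1. (Adding a drift.)}
Let $1\le t_1<t_3\le q$, and let $(a,b,\rho)$ be as in Lemma \ref{compare}, with $\beta$ small. Then
\begin{equation}\label{local}
\|D^2\varphi\|_{L^{t_1}(\rho)}\le C\|a:D^2\varphi\|_{L^{t_3}(\rho)}\qquad\text{for }\varphi\in C_0^\infty(B_1).
\end{equation}
To see this, extend $a$ to a cell coefficient and choose $t_2\in(t_1,t_3)$. Pass from $L^{t_1}(\rho)$ to $L^{t_2}(\rho_a)$ by Lemma \ref{compare}(ii), apply (III), and return to $L^{t_3}(\rho)$ by the same lemma. Here $\rho_a$ is normalized on $B_2$.

Set $s=(1+q)/2$. Applying \eqref{local} to a cutoff of a smooth function $u$ and using \eqref{energy}, we get
\begin{equation}\label{local2}
\|D^2u\|_{L^s(B_{1/2};\rho)}+\|\nabla u\|_{L^2(B_{1/2};\rho)}\le C\sup_{B_2}(|u|+|Lu|).
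\end{equation}

\emph{Step 4.2. (The mollified problem.)}
Let $\mu$ be a probability solution, and suppose first that $f\in C_0^\infty$. Use the notation \eqref{moll}, and put $L_\eps=L_{a_\eps,b_\eps}$. Let $R\ge1$, and consider the drift equal to $b_\eps$ in $B_{3R}$ and to $b$ outside. For $\eps\le\eps(R)$, it satisfies (A2) with $\gamma_1+1$ and $2^\theta\gamma_3$ in place of $\gamma_1$ and $\gamma_3$. Lemma \ref{poisson} gives $c$ and $u$, with structural bounds, such that $u$ is smooth and $L_\eps u=f-c$ in $B_{3R}$.

For $|x|\le2R$, rescale \eqref{local2} to the ball with centre $x$ and radius $c_1(1+|x|)^{-\theta}$, where $c_1$ is small and structural. Sum over a covering with bounded overlap and use the moment bounds in \ref{S1}. For every $j$ this gives
\[
\int_{B_{2R}}(1+|x|)^j\big(|D^2u|^s+|\nabla u|^2+u^2\big)\rho_\eps\le C_j,
\]
uniformly in $R$ and $\eps$. Let $\zeta\in C_0^\infty(B_2)$ equal $1$ on $B_1$, and set $U=\zeta(\cdot/R)u$. Then
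\[
\|U\|_{\cX^s(\rho_\eps)}\le C,\qquad\|L_\eps U-(f-c)\|_{L^1(\rho_\eps)}\le C/R .
\]

\emph{Step 4.3. (Back to $\mu$.)}
Let $\varphi=U*\eta_\eps$. Jensen's inequality gives $\|\varphi\|_{\cX^s(\mu)}\le C$. The measure $d\pi=\eta_\eps(x-y)\,d\mu(x)\,dy$ has marginals $\mu$ and $\rho_\eps$, and
\[
\|L\varphi-(L_\eps U)*\eta_\eps\|_{L^1(\mu)}\le\int\big(|a(x)-a_\eps(y)||D^2U(y)|+|b(x)-b_\eps(y)||\nabla U(y)|\big)\,d\pi .
\]
By Lebesgue's differentiation theorem and Fatou's lemma,
\[
\int|a(x)-a_\eps(y)|^2\,d\pi=\int|a|^2\,d\mu-\int|a_\eps|^2\rho_\eps\longrightarrow0\qquad(\eps\to0),
\]
and the same holds for $b$. Since $a$ is bounded, H\"older's inequality shows that the commutator tends to $0$.

Letting $R\to\infty$ and $\eps\to0$ with $\eps\le\eps(R)$, we obtain a weak limit $u\in\cX^s(\mu)$ with $Lu=f-c$. Integration gives $c=\langle f,\mu\rangle$. For Borel $f$, approximate it in $L^1(\mu)$ by test functions that obey the same bound, and take another weak limit.

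\medskip
\emph{Step 5. ((IV) implies (V), and (V) implies (I).)}
Let $\hat\mu=(\mu+\mu')/2$ and $\vartheta=d\mu'/d(\mu+\mu')$. Then $\hat\mu$ is a probability solution for the admissible operator $\hat L=(1-\vartheta)L+\vartheta L'$. For $u\in\cX^s(\hat\mu)$ we have $\langle Lu,\mu\rangle=\langle L'u,\mu'\rangle=0$. Since $(1-\vartheta)\mu'=\vartheta\mu$, it follows that
\begin{equation}\label{mid}
\langle\hat Lu,\mu'-\mu\rangle=2\int\vartheta\,(L-L')u\,d\mu .
\end{equation}
Apply (IV) to $\hat L$ and $\hat\mu$, with $f=(1+|x|)^d\operatorname{sign}(2\vartheta-1)$. Then \eqref{mid} and H\"older's inequality give (V) with $P=s/(s-1)$.

Finally, (V) gives uniqueness, and existence was shown after \eqref{moll}.
\end{proof}

\begin{remark}\label{closable}
Under (I)--(V), an element of $\cX^s(\mu)$ is determined by its first component. Indeed, let $(\varphi_n,\nabla\varphi_n,D^2\varphi_n)\to(0,V,H)$. Testing the FPK equation with $\sqrt{1+\varphi_n^2}-1$ gives $V=0$. Testing it with $\psi\varphi_n$, where $\psi\in C_0^\infty$, then gives $a:H=0$. By mollification, \eqref{local} with $t_1=1$ and $t_3=\min(s,q)$ holds for $(a,\mu)$ on small balls. Applied to $\psi\varphi_n$, it gives $H=0$.
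\end{remark}

\subsection{The ergodic MFG system}

Let $A\subset\R^k$ be compact and convex. Let $a(x,\alpha)$ and $b(x,\alpha)$ be Borel in $x$ and affine in $\alpha$, and let them satisfy (A1) and (A2) uniformly in $\alpha$. For each $\mu$, let $f(x,\alpha,\mu)$ be Borel in $x$, continuous and convex in $\alpha$, and bounded by a multiple of $(1+|x|)^d$.

Under (I), each Borel feedback $\beta(\cdot)$ has a unique probability solution $\mu_\beta$. A feedback $\alpha_\circ$, with $\mu_\circ=\mu_{\alpha_\circ}$, is an \emph{equilibrium} if
\[
c_\circ:=\langle f_{\alpha_\circ},\mu_\circ\rangle\le\langle f_\beta,\mu_\beta\rangle\quad\text{for every }\beta,\qquad\text{where } f_\beta=f(\cdot,\beta(\cdot),\mu_\circ).
\]
The measure in the cost is frozen here, whereas \cite{K} minimizes over it as well. The two notions differ in general; compare \cite{CR}.

\begin{corollary}\label{cormfg}
Let $\cK$ satisfy (I), and let $\alpha_\circ$ be an equilibrium. Then there are $s>1$ and $u\in\cX^s(\mu_\circ)$ such that $(c_\circ,u,\mu_\circ,\alpha_\circ)$ solves \eqref{mfg}. The first equation and the minimality of $\alpha_\circ(x)$ hold $\mu_\circ$-a.e.
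\end{corollary}

\begin{proof}
Fix a feedback $\beta$. For $t\in(0,1)$ put $\alpha_t=\alpha_\circ+t(\beta-\alpha_\circ)$ and $\mu_t=\mu_{\alpha_t}$. Optimality and convexity give
\[
0\le t^{-1}\langle f_{\alpha_\circ},\mu_t-\mu_\circ\rangle+\langle f_\beta-f_{\alpha_\circ},\mu_t\rangle .
\]
Use Step 5 with $\mu=\mu_\circ$ and $\mu'=\mu_t$. Let $u_t$ be the solution that (IV) provides for $\hat L$, $\hat\mu$ and $f_{\alpha_\circ}$. By \eqref{mid}, the first term above equals
\[
-2\int\vartheta_t(L_\beta-L_{\alpha_\circ})u_t\,d\mu_\circ .
\]
As $t\to0$, (V) gives $\mu_t\to\mu_\circ$ in weighted variation, so $\vartheta_t\to\frac12$ in $\mu_\circ$-measure. Also $\|u_t\|_{\cX^s(\mu_\circ)}\le C_0$, with $C_0$ independent of $t$ and $\beta$. Any weak limit $u$ therefore belongs to the convex, weakly compact set
\[
\mathcal U=\{u:\ \|u\|_{\cX^s(\mu_\circ)}\le C_0,\ -L_{\alpha_\circ}u+f_{\alpha_\circ}=c_\circ\},
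\]
and it satisfies
\[
J(u,\beta):=\langle-L_\beta u+f_\beta-c_\circ,\mu_\circ\rangle\ge0 .
\]

The function $J$ is affine and weakly continuous in $u$, and convex in $\beta$. By the minimax theorem \cite{Fan}, a single $u\in\mathcal U$ satisfies $J(u,\beta)\ge0$ for all $\beta$. Choose for $\beta$ a measurable pointwise minimizer of $-L_\alpha u+f(\cdot,\alpha,\mu_\circ)$. Comparison with $\alpha_\circ$ shows that the integrand of $J$ is nonpositive, so it vanishes $\mu_\circ$-a.e.
\end{proof}

\subsection{Some remarks and examples}

For $0<\kappa\le1$, consider the open convex cone
\[
\cK_\kappa=\Big\{M>0:\ \frac{\lambda_{\max}(M)-\lambda_{\min}(M)}{\lambda_{\max}(M)+\lambda_{\min}(M)}<\kappa\Big\}.
\]

\begin{theorem}\label{threshold}
There is $\kappa_*(m)\in(0,1]$ such that (I)--(V) all hold in $\cK_\kappa$ if $\kappa\le\kappa_*(m)$, and all fail if $\kappa>\kappa_*(m)$. Moreover,
\[
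\frac1{\sqrt m}\le\kappa_*(m)\le\frac8{\sqrt{m-1}} .
\]
\end{theorem}

\begin{proof}
Every compact subset of $\cK_\kappa$ lies in some $\cK_{\kappa'}$ with $\kappa'<\kappa$. By Theorem \ref{main}, it therefore suffices to prove the two bounds.

\emph{Step 1. (Lower bound.)}
This is the classical argument of Cordes. If $\kappa\le m^{-1/2}$, the matrices in a compact subset of $\cK_\kappa$ can be written as $\tau(I+E)$, with $\tau$ bounded above and below and $|E|\le k<1$. For a cell coefficient, the periodic part $v$ of a corrector and the function $\varrho=\tau\rho_a$ satisfy
\[
\Delta v=-E:D^2v-(I+E):p,\qquad\Delta\varrho=-\operatorname{div}\operatorname{div}(\varrho E).
\]
Plancherel's theorem gives $\mean|D^2v|^2\le C|p|^2$ and $\mean\varrho^2\le C$. The Cauchy--Schwarz inequality gives (II).

\emph{Step 2. (Upper bound.)}
Suppose that $8/\sqrt{m-1}<2\eps<\kappa'<\kappa$, and let $\Sigma=\cK_{\kappa'}\cap\{\tr=1\}$. Put $n=\lfloor m/2\rfloor$. Let $\mathcal D_1$ and $\mathcal D_2$ be the sets of diagonal matrices with entries in $[-1,1]$, supported on the indices $1,\dots,n$ and $n+1,\dots,2n$ respectively.

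Assume that $t\mathcal D_1\subset\cT(I)$, which holds for small $t>0$ by (T1). Fix $E\in\mathcal D_2$. For $z\in\{-1,1\}^n$ let $S_z=\sum_iz_i$, and set
\[
D_z=\operatorname{diag}(z,0),\qquad M_z=I+\eps\operatorname{sign}(S_z)E,\qquad N_z=\tfrac t2(D_z-S_zM_z).
\]
We have $\frac t2D_z\in\cT(I/2)$ and $M_z-I/2\in\cK_\Sigma$. By (T2) with $\xi=e_{n+1}$, and then (T1), we get $N_z\in\cT(M_z)$.

For $i\le n$, the $(i,i)$ entries of $M_z$ and $N_z$ are $1$ and $\frac t2(z_i-S_z)$. Neither depends on $z_i$, and this remains true after averaging over other signs. So (T2) with $\xi=e_1,\dots,e_n$ allows us to average over $z_1,\dots,z_n$ in turn. The average of $M_z$ is $I$, and we obtain
\[
-\tfrac12t\eps\,\mathbb E|S_z|\,E\in\cT(I).
\]
The sharp Khintchine inequality \cite{Sz} gives $\mathbb E|S_z|\ge\sqrt{n/2}\ge\frac12\sqrt{m-1}$. Thus $gt\mathcal D_2\subset\cT(I)$, where $g=\eps\sqrt{m-1}/4>1$.

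Exchanging the two blocks and repeating, we find that $\cT(I)$ contains every multiple of $\mathcal D_1$. Proposition \ref{amplify}, with $K_0=\{I/m\}$, shows that (I) fails.
\end{proof}

\begin{remark}
Step 1 applies to the whole Cordes cone $\{M>0:(\tr M)^2>(m-1)|M|^2\}$, with $\tau=|M|^2/\tr M$. When $m=2$, this cone contains every positive definite matrix. In the plane, (I)--(V) and Corollary \ref{cormfg} therefore hold for every ellipticity ratio.
\end{remark}

\begin{remark}
When (I) fails, it fails for a feedback of a control problem with smooth data. By Proposition \ref{amplify}, one can take $A=\overline\Sigma$, $a(x,\alpha)=\alpha$ and $b(x,\alpha)=-x$. So smoothness of the data, uniform ellipticity and confinement do not by themselves make the feasible set of a feedback in the primal problem of \cite{K} a singleton. In high dimension this failure occurs with matrices whose eigenvalues differ by a relative amount of order $m^{-1/2}$.
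\end{remark}

\begin{remark}
Theorem \ref{main} concerns classes of coefficients. It does not assert that uniqueness for a single operator gives an estimate for that operator. The openness of $\cK$ is used in Steps 1 and 2 of its proof, and the exponents and constants may degenerate as $K$ exhausts $\cK$. We do not determine the exact value of $\kappa_*(m)$, and the upper bound in Theorem \ref{threshold} is informative only for $m\ge66$.
\end{remark}

\end{document}
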